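# The Critical Temperature of Model-Embedding Reinforcement Learning Is Linear in the Rollout Length

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-embedding model-based reinforcement learning (MEMB) learns its value function from real data and improves its policy by back-propagating through a learned model. The actor and the critic therefore work in different environments, and the algorithm need not have a unique solution. In this paper, we determine how much entropy regularization guarantees one. For a model with Wasserstein error $\epsilon$, $K$-Lipschitz value functions and rollouts of length $k$, the stationary policy is unique and locally stable whenever the temperature exceeds $k\gamma^2K\epsilon/(1-\gamma)$. This threshold is exact for $k=1$, tight within an absolute constant for all $k$ and $\gamma$, and asymptotically exact for rollouts much shorter or much longer than the effective horizon. In particular, it grows without bound, although the critic is discounted by $\gamma^k$. If only the first action of each rollout is differentiated, the threshold decays exponentially for long rollouts.

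## 1 Introduction

An actor-critic method can use a learned model in two places: to evaluate the policy and to improve it. With entropy regularization, using the model in neither place gives a unique solution, the soft optimal policy of the environment (Haarnoja et al., 2018; Geist et al., 2019). Using it in both gives the soft optimal policy of the model. MEMB (Tan et al., 2020) embeds the model in the policy update only and trains the value function on real transitions. Both Tan et al. and Amos et al. (2021) find that model bias does less harm in the actor than in the critic.

This design has no single objective. A stationary policy is an equilibrium between an actor that trusts the model and a critic that does not. Our *question* is when this equilibrium is unique, and how the answer depends on the rollout length $k$.

One might expect long rollouts to be safe, since $k=\infty$ is ordinary planning in the model. We show that in the worst case they are not. The analysis differs from earlier studies of the rollout length in three ways.

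- Earlier results bound the error of a return or a gradient. Such bounds do not say whether the algorithm has one solution, or any stable one.
- The return bound of Tan et al. stays bounded as $k$ grows. The temperature needed for uniqueness grows linearly.
- The growth for long rollouts comes from the *ages* at which imagined trajectories visit a state. These ages determine how much model bias the state sees, and they depend on the policy at earlier states.

**Contributions:** We prove uniqueness and local stability above the temperature $k\gamma^2K\epsilon/(1-\gamma)$. We give matching examples with several stationary policies, and others whose only stationary policy is unstable for every step size. In these examples the states lie on the real line and the model exactly minimizes MEMB's own training loss. Finally, we find the threshold of the variant that differentiates only the first action, up to a factor $1+(1-\gamma)\sqrt{k-1}$.

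**Related work:** The closest results are the gradient-bias bounds of Clavera et al. (2020) and Zhang et al. (2023). Appendix A discusses them and the sources of our proof techniques.

## 2 Preliminaries

This section recalls the entropy-regularized decision problem and the stochastic value gradient.

### 2.1 MDP

The state space is a finite metric space, and each state has finitely many actions. The transition kernel is $p$, the reward is $r$, and the discount factor is $\gamma\in(0,1)$. The learned kernel is $\hat p$. As in the analysis of Tan et al., the reward is known. We write $pV(s,a)=\sum_{s'}p(s'|s,a)V(s')$.

### 2.2 Probabilistic Reinforcement Learning

At temperature $\alpha>0$, the values of a policy $\pi$ satisfy
$$Q^\pi=r+\gamma pV^\pi,\qquad V^\pi(s)=\mathbb E_{a\sim\pi}[Q^\pi(s,a)-\alpha\log\pi(a|s)].$$
The optimal value $V^*$ is the fixed point of the $\gamma$-contraction $TV(s)=\alpha\log\sum_a e^{(r+\gamma pV)(s,a)/\alpha}$. We use tabular policies $\pi_q(a|s)\propto e^{q(s,a)/\alpha}$.

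### 2.3 Stochastic Value Gradient

Given $\pi$ and a critic $V$, unroll the Bellman equation in the model:
$$U_0=V,\qquad \hat Q_j=r+\gamma\hat pU_{j-1},\qquad U_j(s)=\mathbb E_{a\sim\pi}[\hat Q_j(s,a)-\alpha\log\pi(a|s)].\tag{1}$$
Rollouts start from the state distribution $\mu$ of the replay buffer, which has full support. The $k$-step stochastic value gradient is the gradient of $J=\mathbb E_{s\sim\mu}U_k(s)$ with respect to the policy, with $V$ held fixed (Heess et al., 2015).

**Notation:** $W$ is the 1-Wasserstein distance, and $\|\cdot\|$ is the supremum norm or its operator norm. Given constants $K,\epsilon>0$, put
$$H=\frac1{1-\gamma},\qquad S_j=\frac{1-\gamma^j}{1-\gamma},\qquad \delta=\gamma K\epsilon,\qquad \alpha_1=\gamma\delta H=\frac{\gamma^2K\epsilon}{1-\gamma}.$$

## 3 MEMB with $k$-Step Rollouts

We study MEMB with exact expectations, a fixed model and a fixed buffer. Tan et al. derive the update for $k=1$ and indicate the $k$-step extension. Amos et al. use the corresponding multi-step actor update.

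### 3.1 Model Learning

We assume $W(p(\cdot|s,a),\hat p(\cdot|s,a))\le\epsilon$ for all $(s,a)$.

This error need not vanish with more data. MEMB fits a prediction $f+\sigma\zeta$, with independent standard Gaussian noise $\zeta$, by squared loss. The expected loss is $\mathbb E(f-s')^2+\sigma^2$, so its minimizer is the deterministic conditional mean. We call this the *mean model*.

### 3.2 Value Function Learning

The critic is trained on real transitions. It is therefore stationary exactly when $V=V^\pi$.

### 3.3 Policy Learning

We call $\pi$ *stationary* if the gradient of $J$ vanishes at $\pi$ when $V=V^\pi$. This notion does not depend on learning rates or target networks.

Let $d_i$ be the law of the state after $i$ imagined steps from $\mu$. We call $i$ the *age* of the trajectory, and define the age distribution at $s$ by
$$w_i(s)=\frac{\gamma^id_i(s)}{\sum_{t=0}^{k-1}\gamma^td_t(s)},\qquad 0\le i<k.$$
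A trajectory of age $i$ has $k-i$ model steps left. With every quantity computed from $\pi_q$ and $V^{\pi_q}$, set
$$\Phi(q)(s,a)=\sum_{i=0}^{k-1}w_i(s)\hat Q_{k-i}(s,a).\tag{2}$$
Stationary policies correspond bijectively to fixed points of $\Phi$. The derivation is in Appendix D.

### 3.4 Algorithm

For statements about stability we use the natural-gradient form of the actor update, with an exact critic:
$$q\leftarrow q+\beta(\Phi(q)-q),\qquad 0<\beta\le1.\tag{3}$$
When $\hat p=p$, this is entropy-regularized natural policy gradient (Cen et al., 2022).

We also consider the *first-action variant*, which stops the gradient to the policy parameters after the first action of a rollout. It replaces (2) by $\Phi(q)=\hat Q_k$.

## 4 Theoretical Analysis

We first give a condition for uniqueness and then show that it is tight. All proofs are in Appendix C.

Fix $\gamma,K,\epsilon$ and $k$. An instance consists of an MDP, a model and a buffer. It is *admissible* at temperature $\alpha$ if its Wasserstein error is at most $\epsilon$ and every stationary policy has a $K$-Lipschitz value function. We assume Lipschitz values directly, as Feinberg et al. (2018) do, and do not assume contracting dynamics.

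The *critical temperature* $\alpha_c(k)$ is the supremum of the temperatures at which some admissible instance has more than one stationary policy.

**Theorem 1.** *Suppose $\alpha>k\alpha_1$. Every admissible instance has exactly one stationary policy. At its fixed point, $\|D\Phi\|\le k\alpha_1/\alpha$, so (3) converges locally at a geometric rate for every $\beta\in(0,1]$.*

*Uniqueness and local convergence also hold for an admissible instance when*
$$\alpha>Ck(5k+2H)\gamma^{k-1}\alpha_1,$$
*provided that $d_i\le C\mu$ for all $i<k$ at every stationary policy.*

One can always take $C=1/\min_s\mu(s)$. Thus sufficiently long rollouts restore uniqueness in any fixed instance. The next theorem shows that no length does so for all instances. Define
$$\ell(k)=\max\Big\{\max_{1\le j\le k}\gamma^{j-1}S_j,\ \ \max_{1\le m\le(k-2)/2}\big(k-2m-\tfrac32\big)(1-\gamma^m)\Big\},\tag{4}$$
where $j,m$ are integers and an empty maximum is omitted.

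**Theorem 2.** *Suppose $0<\alpha<\ell(k)\alpha_1$. There are admissible instances, with states on the real line and $\hat p$ the mean model, of each of the following kinds.*

1. *There is more than one stationary policy.*
2. *There is exactly one stationary policy, and it is linearly unstable under (3) for every $\beta\in(0,1]$.*

**Corollary 1.** *We have $\alpha_c(1)=\alpha_1$, and for all $k$ and $\gamma$,*
$$\frac1{12}\cdot\frac{k\gamma^2K\epsilon}{1-\gamma}\ \le\ \alpha_c(k)\ \le\ \frac{k\gamma^2K\epsilon}{1-\gamma}.$$
*Moreover, $\alpha_c(k)/(k\alpha_1)\to1$ when $k(1-\gamma)\to0$ and when $k(1-\gamma)\to\infty$.*

The two limits have the same constant but different causes.

For short rollouts, the actor's bias is about $k\delta$. A biased policy is not optimal, so perturbing it changes the real value to first order. The critic accumulates this change over $H$ steps.

For long rollouts, the bias saturates at about $H\delta$. Here the probability of arriving at a state is a product of up to $k$ policy factors, so the age distribution is sensitive to all of them. In both cases the feedback has gain about $kH\delta/\alpha$.

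The first-action variant has no age weights, which removes the second mechanism. Define its critical temperature $\alpha_c^{\rm first}(k)$ in the same way.

**Theorem 3.** *For all $k$ and $\gamma$,*
$$\gamma^{k-1}S_k\,\alpha_1\ \le\ \alpha_c^{\rm first}(k)\ \le\ \big(1+(1-\gamma)\sqrt{k-1}\big)\,\gamma^{k-1}S_k\,\alpha_1.$$
*Above the upper bound, (3) converges locally in every admissible instance. Below the lower bound, both kinds of instance in Theorem 2 exist.*

These bounds agree asymptotically whenever $k=o(H^2)$. As $\gamma\to1$, the worst rollout length for this variant has $\gamma^k\approx1/2$, and the threshold there is about $K\epsilon/(4(1-\gamma)^2)$.

The stability guarantees are local; we do not prove convergence from every initialization. The exact constant in Corollary 1 remains open when $k$ is comparable to $H$. Our long-rollout examples use very uneven buffers, and the second part of Theorem 1 shows that poor coverage is necessary for them.

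## 5 Numerical Values

The table evaluates the bounds for $\gamma=0.99$, in units of $\alpha_1$.

| $k$ | $\alpha_c(k)$ | $\alpha_c^{\rm first}(k)$ |
|---|---|---|
| 1 | 1 | 1 |
| 5 | 4.70 to 5 | 4.70 to 4.81 |
| 20 | 15.0 to 20 | 15.0 to 15.8 |
| 100 | 25.2 to 100 | 23.4 to 25.8 |
| 1,000 | 543 to 1,000 | 0.0043 to 0.0058 |
| 10,000 | 9,035 to 10,000 | below $10^{-41}$ |

For the short rollouts used in practice, the worst-case temperature is nearly proportional to $k$ under either update.

## References

- R. Abachi, M. Ghavamzadeh, A. Farahmand. Policy-aware model learning for policy gradient methods. arXiv:2003.00030, 2020.
- B. Amos, S. Stanton, D. Yarats, A. G. Wilson. On the model-based stochastic value gradient for continuous reinforcement learning. L4DC, 2021.
- K. Asadi, M. Littman. An alternative softmax operator for reinforcement learning. ICML, 2017.
- K. Asadi, D. Misra, M. Littman. Lipschitz continuity in model-based reinforcement learning. ICML, 2018.
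- M. G. Azar, R. Munos, H. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.
- F. Cao, Z. Wang. Time-inconsistent MDPs with entropy regularization: equilibrium existence and policy iteration. arXiv:2608.20811, 2026.
- S. Cen, C. Cheng, Y. Chen, Y. Wei, Y. Chi. Fast global convergence of natural policy gradient methods with entropy regularization. *Operations Research*, 2022.
- I. Clavera, Y. Fu, P. Abbeel. Model-augmented actor-critic: backpropagating through paths. ICLR, 2020.
- V. Feinberg et al. Model-based value estimation for efficient model-free reinforcement learning. arXiv:1803.00101, 2018.
- M. Geist, B. Scherrer, O. Pietquin. A theory of regularized Markov decision processes. ICML, 2019.
- T. Haarnoja, A. Zhou, P. Abbeel, S. Levine. Soft actor-critic. ICML, 2018.
- N. Heess et al. Learning continuous control policies by stochastic value gradients. NeurIPS, 2015.
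- M. Janner, J. Fu, M. Zhang, S. Levine. When to trust your model: model-based policy optimization. NeurIPS, 2019.
- N. Jiang. A note on loss functions and error compounding in model-based reinforcement learning. arXiv:2404.09946, 2024.
- R. B. Kellogg. Uniqueness in the Schauder fixed point theorem. *Proc. AMS*, 1976.
- X. Tan, C. Qu, J. Xiong, J. Zhang. Model embedding model-based reinforcement learning. arXiv:2006.09234, 2020.
- C. D. Thron. The secant condition for instability in biochemical feedback control. *Bull. Math. Biol.*, 1991.
- T. Wang. Sharp spectral thresholds for logit fixed points. arXiv:2605.15651, 2026.
- S. Zhang, B. Liu, Z. Wang, T. Zhao. Model-based reparameterization policy gradient methods: theory and practical algorithms. NeurIPS, 2023.

## A Related Work

Analyses of model rollouts can be grouped by the error they bound. Asadi et al. (2018), Feinberg et al. (2018), Janner et al. (2019) and Tan et al. (2020) bound errors in values or returns. Clavera et al. (2020) bound the error of the multi-step value gradient. Zhang et al. (2023) bound its bias and variance and obtain approximate stationarity for the true return. Abachi et al. (2020) give guarantees up to a model-error term for policy gradients with a separate critic. To our knowledge, no earlier result determines when the coupled actor and critic have a unique stationary point as a function of $k$. Jiang (2024) discusses the limitations of common model losses in stochastic environments.

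Softmax feedback is known to cause non-uniqueness in other settings. Asadi and Littman (2017) exhibit multiple fixed points of the Boltzmann backup. Wang (2026) studies thresholds for affine logit systems. Cao and Wang (2026) prove uniqueness under strong discounting for regularized time-inconsistent MDPs. None of these involves model rollouts or age weights.

Deducing uniqueness from a condition on the Jacobian is a classical degree argument (Kellogg, 1976). Our unstable examples use the secant condition for negative feedback loops (Thron, 1991). The use of martingale orthogonality in Theorem 3 is in the spirit of Azar et al. (2013).

## B Environment Overview

We describe the two families used in Theorem 2. All states are points of $\mathbb R$.

A *cluster* consists of a center $z$ and two outer points $z\pm\epsilon$. An action *leads to a cluster* if the true next state is uniform on its outer points. The mean model then predicts the center, with Wasserstein error $\epsilon$. All other transitions are deterministic and are modeled exactly.

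A *decision state* has two actions. A *relay* has one action and zero reward, and a *null state* is an absorbing relay.

We make all distances other than those within a cluster so large that they satisfy the Lipschitz inequality for every $V^\pi$. Admissibility then only needs checking within clusters.

Both families depend on an integer $L\ge3$, a sign $\tau\in\{\pm1\}$ and a small number $\rho>0$.

### B.1 The ring

Fix $j\le k$ and $0<\kappa<K\epsilon$. Decision states have types $(l,\sigma)$ with $1\le l\le L$ and $\sigma=\pm1$. Type $(0,\sigma)$ means $(L,\tau\sigma)$.

For each type $(l,\sigma)$ and action $a=\pm1$, create clusters $C_1,\dots,C_j$ as follows.

- At every state of type $(l,\sigma)$, action $a$ has reward $-\alpha\log2-a\gamma\kappa S_j$ and leads to $C_1$.
- The outer points of $C_1$ are decision states of type $(l,\sigma)$. The outer points of the other clusters are null states.
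- For $i<j$, the center of $C_i$ has one action, which has reward $a\kappa$ and leads to $C_{i+1}$.
- The center of $C_j$ is a decision state of type $(l-1,-a\sigma)$, with a bonus $a\kappa$ added to both its rewards.

Each decision state is fed by a private chain of $k-j$ relays. Its *head* is the first relay, or the state itself if $j=k$. The buffer mixes the uniform law on heads, with weight $1-\rho$, and the uniform law on all states, with weight $\rho$.

### B.2 The tree

Fix $m\ge1$ with $n:=k-1-2m\ge1$.

There are two clusters $Z_+$ and $Z_-$. Every point of $Z_\sigma$ has one action, leading to $Z_\sigma$. The reward is $\sigma K\epsilon$ at the center and zero at the outer points. Under every policy, the true values of these points equal their rewards. Hence every $V^\pi$ is $K$-Lipschitz. An action with zero reward leading to $Z_\sigma$ has
$$Q^\pi=0,\qquad \hat Q_j=\sigma\delta S_j.\tag{5}$$

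Decision states have actions *go* and *stop*, and depths $0,\dots,L-1$. The root has depth $0$, and the states of depth $L-1$ are leaves.

Each non-leaf $u$ is fed by two private paths. The *young* path consists of $n$ decision states of the next depth, followed by $m$ relays, and leads to $u$. The *old* path is the same, with $m$ further relays at the start. The action go moves along the path. A trajectory from the first state of a path, its *head*, reaches $u$ at age $k-1-m$ on the young path and $k-1$ on the old path.

Put $\sigma_u=(-1)^i$ if $u$ is the $i$-th decision state of its path, and $\sigma_{\rm root}=1$. Define polarities recursively. The root has $\chi_{\rm root}=1$. The old path of $u$ and its states have polarity $\sigma_u\chi_u$, and the young path has the opposite polarity. The remaining transitions are as follows.

- At a non-leaf $u$, stop leads to $Z_{\sigma_u}$. At the root, go leads to a null state.
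- At the first decision state of each leaf path of polarity $-\tau$, stop leads through $k$ relays to the root. We call these leaves *coupled*.
- At every other leaf, stop leads to a null state.

Stop has reward zero. Go has reward $c_{\rm root}$ at the root and $\alpha\log\rho+c_u$ elsewhere. The constants $c_u$ are chosen in the proof and do not depend on $\rho$.

Before normalization, the head of a depth-$l$ path with arrival age $i$ has buffer mass $\gamma^{-i}\rho^{(n+1)(L-1-l)}$. Every other state has mass $\rho^{(n+1)L}$.

## C Proof

We first prove five lemmas and then the theorems. Put $\hat Q_0=Q^\pi$, so that the last identity in (1) also holds for $j=0$. The symbol $\hat{\mathbb E}$ denotes expectation over an imagined trajectory that starts at $(s_0,a_0)=(s,a)$ and then follows $\pi$.

The first lemma controls the effect of one more model step.

**Lemma 1.** *Let $q$ be a fixed point of either variant, with $\pi=\pi_q$, and suppose $V^\pi$ is $K$-Lipschitz. Put $b=\gamma(\hat p-p)V^\pi$. Then $\|b\|\le\delta$ and*
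$$(\hat Q_{j+1}-\hat Q_j)(s,a)=\gamma^j\,\hat{\mathbb E}\,b(s_j,a_j).\tag{6}$$
*Moreover, $\|q-\hat Q_j\|\le\delta S_k$ for $0\le j\le k$, and $\|V^*-V^\pi\|\le H\delta^2S_k^2/(2\alpha)$.*

*Proof.* The bound on $b$ is Kantorovich–Rubinstein duality. We have $\hat Q_1-\hat Q_0=b$, and (1) gives
$$\hat Q_{j+1}-\hat Q_j=\gamma\hat p\,\mathbb E_\pi(\hat Q_j-\hat Q_{j-1}).$$
This proves (6). At each state, $q$ is a convex combination of $\hat Q_1,\dots,\hat Q_k$, which gives the bound on $q-\hat Q_j$.

Finally, let $f=q-Q^\pi$ and $\pi_t=\pi_{Q^\pi+tf}$. At each state,
$$TV^\pi-V^\pi=\alpha\,{\rm KL}(\pi_1\|\pi_0)=\frac1\alpha\int_0^1t\,{\rm Var}_{\pi_t}(f)\,dt\le\frac{\delta^2S_k^2}{2\alpha}.$$
The last claim follows because $T$ is a $\gamma$-contraction. ∎

Next we differentiate the rollouts. Fix a direction $g$ with $\|g\|\le1$, and let a dot denote the derivative with respect to $q$ in that direction. Put $\bar g=g-\mathbb E_\pi g$. Then
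$$\dot\pi=\pi\bar g/\alpha,\qquad |\bar g|\le2,\qquad \mathbb E_\pi\bar g^2\le1.$$

**Lemma 2.** *In the setting of Lemma 1, let $\xi_j(s)=\alpha^{-1}\mathbb E_{a\sim\pi}[\bar g(\hat Q_j-q)]$. Then $\|\xi_j\|\le\|\hat Q_j-q\|/\alpha$, $\|\dot V^\pi\|\le H\delta S_k/\alpha$, and for $1\le j\le k$,*
$$\dot{\hat Q}_j(s,a)=\hat{\mathbb E}\Big[\gamma^j\dot V^\pi(s_j)+\sum_{i=1}^{j-1}\gamma^i\xi_{j-i}(s_i)\Big].\tag{7}$$
*In particular, $\|\dot{\hat Q}_j\|\le S_k\alpha_1/\alpha$.*

*Proof.* The bound on $\xi_j$ is Cauchy–Schwarz. At each state, $\alpha\log\pi-q$ is constant in the action and $\sum_a\dot\pi=0$. Differentiating (1) therefore gives
$$\dot U_j=\xi_j+\mathbb E_\pi\dot{\hat Q}_j.$$
For $j=0$ we have $\dot{\hat Q}_0=\gamma p\dot V^\pi$, so $\|\dot V^\pi\|\le H\|\xi_0\|$. For $j\ge1$, iterating $\dot{\hat Q}_j=\gamma\hat p\dot U_{j-1}$ gives (7). The last bound follows from Lemma 1 and $\gamma^jH+\sum_{i=1}^{j-1}\gamma^i=\gamma H$. ∎

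The derivative of the age weights is a covariance, which we bound as follows.

**Lemma 3.** *For a probability vector $w$ and real vectors $X,Y$,*
$$|{\rm Cov}_w(X,Y)|\le\tfrac14\max_{i,i'}|X_i-X_{i'}|\,|Y_i-Y_{i'}|.$$

*Proof.* Consider the polytope of probability vectors that give $X$ the same mean as $w$ does. The covariance is linear on it, so its absolute value is largest at a vertex. A vertex has at most two nonzero entries, say $t$ and $1-t$. There the covariance equals $t(1-t)(X_i-X_{i'})(Y_i-Y_{i'})$. ∎

The last two lemmas count fixed points.

**Lemma 4.** *Let $\Psi:\mathbb R^N\to\mathbb R^N$ be bounded and $C^1$. If $\det(I-D\Psi)>0$ at every fixed point, there is exactly one fixed point. If this determinant is negative at some fixed point, there is more than one.*

*Proof.* The homotopy ${\rm id}-t\Psi$ shows that ${\rm id}-\Psi$ has Brouwer degree $1$ on a large ball. When all its zeros are nondegenerate, that degree is the sum of the signs of their determinants. Both claims follow. ∎

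**Lemma 5.** *Let $\Psi_\rho(\theta)$ be $C^1$ in $(\rho,\theta)\in[0,\rho_0]\times\mathbb R^N$ and bounded for each $\rho>0$. Suppose all its fixed points lie in one compact set and $\Psi_0(0)=0$. Suppose $D\Psi_0(0)$ has characteristic polynomial*
$$z^{N-L}(z^L-\tau\Gamma),\qquad\text{where }\ \Gamma^{1/L}\cos(\pi/L)>1.$$
*Then the following hold for all small $\rho>0$.*

1. *If $\tau=1$, then $\Psi_\rho$ has more than one fixed point.*
2. *If $\tau=-1$ and $0$ is the only fixed point of $\Psi_0$, then $\Psi_\rho$ has exactly one. Its Jacobian there has an eigenvalue with real part greater than $1$.*

*Proof.* We have $\det(I-D\Psi_0(0))=1-\tau\Gamma\ne0$. The implicit function theorem gives a locally unique fixed point near $0$, with a determinant of the same sign. For $\tau=1$, apply Lemma 4.

For $\tau=-1$, compactness forces all fixed points to approach $0$ as $\rho\to0$. Hence there is only one. Its Jacobian has an eigenvalue near $\Gamma^{1/L}e^{\mathrm i\pi/L}$. ∎

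**Proof of Theorem 1.** The map $\Phi$ is bounded, and it is smooth because $\mu$ has full support. By Lemma 4, it suffices to show that $\|D\Phi\|<1$ at every fixed point.

Fix $(s,a)$ and consider only ages with $d_i(s)>0$. This set of ages does not depend on $q$. Put $X_i=\dot d_i(s)/d_i(s)$ and $Y_i=\hat Q_{k-i}(s,a)$. Since $\dot w_i=w_i(X_i-\mathbb E_wX)$,
$$\dot\Phi(s,a)=\sum_iw_i(s)\dot{\hat Q}_{k-i}(s,a)+{\rm Cov}_w(X,Y).\tag{8}$$
Lemma 2 bounds the first term by $S_k\alpha_1/\alpha$.

For the second term, $d_i(s)$ is a sum of path probabilities, each with $i$ policy factors. Hence $|X_i|\le2i/\alpha$. For $i<i'$, equation (6) gives $|Y_i-Y_{i'}|\le\delta\sum_{l=i+1}^{i'}\gamma^{k-l}$. Therefore
$$\tfrac14|X_i-X_{i'}||Y_i-Y_{i'}|\le\frac\delta\alpha\cdot\frac{i+i'}2\sum_{l=i+1}^{i'}\gamma^{k-l}\le\frac\delta\alpha\sum_{l=i+1}^{i'}l\gamma^{k-l}.$$
The last step is Chebyshev's sum inequality: both $l$ and $\gamma^{k-l}$ increase with $l$, and the average of $l$ exceeds $(i+i')/2$. By Lemma 3,
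$$|{\rm Cov}_w(X,Y)|\le\frac\delta\alpha\sum_{l=1}^{k-1}l\gamma^{k-l}=\frac{\gamma\delta}\alpha\sum_{i=0}^{k-1}S_i=(k-S_k)\frac{\alpha_1}\alpha.$$
Adding the two bounds gives $\|D\Phi\|\le k\alpha_1/\alpha$. The Jacobian of (3) then has norm at most $1-\beta+\beta\|D\Phi\|<1$, which proves local convergence.

For the second statement, put $y=Ck\gamma^k$. The denominator of $w_i(s)$ is at least $\mu(s)$, so $\sum_iw_i(s)\gamma^{k-i}\le y$. By (6), $\|\hat Q_j-\hat Q_k\|\le\delta H\gamma^j$. Thus $\|q-\hat Q_k\|\le\delta Hy$ and $\|\xi_j\|\le\delta H(\gamma^j+y)/\alpha$. Equation (7) now gives
$$\|\dot{\hat Q}_j\|\le\frac{\delta H}\alpha\big[(H+k)\gamma^j+Hy\big].$$
The first term of (8) is therefore at most $\delta H(2H+k)y/\alpha$ in absolute value.

In the covariance, subtract the constant $\hat Q_k(s,a)$ from $Y$ and use $|X_i-\mathbb E_wX|\le4k/\alpha$. This bounds it by $4k\delta Hy/\alpha$. The total is $Ck(5k+2H)\gamma^{k-1}\alpha_1/\alpha<1$. ∎

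**Proof of Theorem 2.** We describe a policy by its log-odds $\theta_u$ at the decision states, and let $\Psi_\rho$ be the map that $\Phi$ induces on them. Since $\Phi$ depends on $q$ only through $\theta$, the two maps have corresponding fixed points, with the same nonzero Jacobian eigenvalues.

An eigenvalue $z$ with ${\rm Re}\,z>1$ satisfies $|1-\beta+\beta z|>1$ for all $\beta>0$. It therefore suffices to check admissibility and the hypotheses of Lemma 5. We treat the two terms of (4) separately.

*The ring.* Suppose $\alpha<\gamma^{j-1}S_j\alpha_1$. We may choose $\kappa<K\epsilon$ so that
$$G=\gamma^{j+1}S_jH\kappa/\alpha$$
exceeds $1$ by as little as we like, while $K\epsilon-\kappa$ stays bounded away from zero.

Let $\theta_u$ be the log-odds of action $+1$. The maps $\Psi_\rho$ are uniformly bounded and are smooth up to $\rho=0$. At $\rho=0$, a trajectory reaches its first decision state at age $k-j$ and its second at age $k$. Thus $w_{k-j}=1$ at every decision state.

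At a state $u$ of type $(l,\sigma)$, the imagined rewards along the centers give
$$\hat Q_j(u,a)=-\alpha\log2+\gamma^j\big(V^\pi(\text{center of }C_j)-a\kappa\big).$$
Hence $\Psi_0(\theta)_u$ depends on $u$ only through its type.

If $\theta$ is constant on types, the value of a decision state with log-odds $x$, less its bonus, is
$$v(x)=H\big[-\gamma\kappa S_j\tanh(x/2)+\alpha(\mathcal H(x)-\log2)\big].$$
Here $\mathcal H(x)$ is the entropy of the two-action law with log-odds $x$, an even function. For such $\theta$,
$$\Psi_0(\theta)_{l,\sigma}=\frac{\gamma^j}\alpha\big[v(\theta_{l-1,-\sigma})-v(\theta_{l-1,\sigma})\big],$$
which is odd in $\sigma$. On vectors of the form $\theta_{l,\sigma}=\sigma x_l$, the map is
$$x_l\leftarrow2G\tanh(x_{l-1}/2),\qquad x_0=\tau x_L.\tag{9}$$
These three reductions show that every fixed point of $\Psi_0$ is a fixed point of (9). They also show that $D\Psi_0(0)$ has characteristic polynomial $z^{N-L}(z^L-\tau G^L)$. Choose $L$ with $G\cos(\pi/L)>1$. If $\tau=-1$, following signs around the ring shows that zero is the only fixed point.

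It remains to check admissibility. Every fixed point of (9) satisfies $|x_l|\le x_*$, where $x_*$ is the positive solution of $x=2G\tanh(x/2)$. This number does not depend on $L$ and tends to zero as $G\downarrow1$.

Within a cluster, the outer values agree, and they differ from the central value by at most $\kappa+2\max_{|x|\le x_*}|v(x)|$. For $G$ close to $1$ this is strictly less than $K\epsilon$. Fixed points of $\Psi_\rho$ accumulate only at those of $\Psi_0$, so the instance is admissible for small $\rho$.

*The tree.* Suppose $\alpha<(k-2m-\frac32)(1-\gamma^m)\alpha_1$. Equivalently,
$$G:=(2n-1)A>1,\qquad\text{where }\ A:=\frac{\gamma\delta S_m}{2\alpha}.$$
Admissibility was checked in Appendix B.2. Let $\theta_u$ be the log-odds of go, minus $\log\rho$ when $u$ is not the root. At such a state,
$$\pi({\rm go})=\frac{\rho e^{\theta_u}}{1+\rho e^{\theta_u}},\qquad r({\rm go})-\alpha\log\pi({\rm go})=c_u-\alpha\theta_u+\alpha\log(1+\rho e^{\theta_u}).$$
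Consequently $V^\pi$ and all $U_j$ extend smoothly to $\rho=0$, where every non-root decision state stops.

*Step 1: the age weights.* Let $u$ be a non-leaf of depth $l$. The heads of its two paths send it discounted mass of order $\rho^{(n+1)(L-1-l)-1}$. Every other source contributes at least one more power of $\rho$, or nothing:

- Heads of depth at most $l$, and states that are not heads, already have smaller initial mass.
- Other heads of depth $l+1$ need at least $n+1$ go actions to reach $u$ along the paths.
- Deeper heads need at least $(n+m)+(m+1)=k$ steps. Routes through the stop action of a coupled leaf also take at least $k$ steps.

The weights at $u$ therefore extend smoothly to $\rho=0$. Let $\Delta_u$ be the sum of $\theta$ over the old path of $u$ minus the sum over its young path. In the limit,
$$w_{k-1}(u)=\frac{1+\tanh(\Delta_u/2)}2,\qquad w_{k-1-m}(u)=1-w_{k-1}(u).$$
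At a leaf, the weights extend smoothly to a point mass at its distance from its own head. Thus $\Psi_\rho$ is smooth up to $\rho=0$.

*Step 2: the limit map.* Put $\nu_u=1$ if $u$ is the root or the last decision state of a path, and $\nu_u=2$ otherwise. Take $\rho=0$, a non-leaf $u$ and $j\in\{1,m+1\}$. After removing the reward of go, we have
$$\hat Q_j(u,{\rm go})-\hat Q_j(u,{\rm stop})=-\nu_u\sigma_u\delta S_j+R_u,$$
with $R_u$ independent of $j$. There are three cases, each using (5).

- At the root, $R_u=0$.
- If $\nu_u=2$, the next state stops in the opposite cluster. Since $\gamma S_{j-1}=S_j-1$, we get $R_u=\sigma_u\delta$.
- At the last decision state of a path, $R_u$ is $\gamma^{m+1}$ times the true value of the state that the path feeds. This value is zero unless that state is the root.

Set $c_{\rm root}=\delta(S_1+S_{m+1})/2=\delta+\alpha A$. Write $V^\pi({\rm root})=\text{const}+\alpha\varphi(\theta_{\rm root})$ with $\varphi(0)=0$. Then
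$$\varphi'(x)=\Big(\frac{c_{\rm root}}\alpha-x\Big)\frac{e^x}{(1+e^x)^2}>0\qquad\text{for }|x|\le A.$$
Choose the other constants $c_u$ so that $\Psi_0(0)=0$. This is possible because, at $\rho=0$, each affects only its own coordinate.

Since $S_{m+1}-S_1=\gamma S_m$, Step 1 gives, at every non-leaf,
$$\Psi_0(\theta)_u=\nu_u\sigma_uA\tanh(\Delta_u/2).\tag{10}$$
The only exceptions are the last decision states of the two depth-one paths, which have the additional term $\gamma^{m+1}\varphi(\theta_{\rm root})$. These two terms cancel in $\Delta_{\rm root}$. At a coupled leaf, $\Psi_0(\theta)_u=-\gamma^{k+1}\varphi(\theta_{\rm root})$. At the other leaves it is zero.

*Step 3: the feedback loop.* Start with $\theta_{\rm root}=x$ and apply these equations from the leaves to the root. The sum of $\nu_u$ along a path is $2n-1$. By the definition of polarity, (10) at depth $l$ equals $\chi_u\nu_uy_l$, where
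$$y_{L-2}=A\tanh\big(\tau\gamma^{k+1}\varphi(x)/2\big),\qquad y_l=A\tanh\big((2n-1)y_{l+1}\big).$$
Fixed points of $\Psi_0$ correspond to solutions of $x=y_0(x)$, all of which lie in $[-A,A]$. If $\tau=-1$, the right side decreases on this interval, so zero is the only solution. Also,
$$y_0'(0)=\tau\Gamma,\qquad \Gamma=\tfrac12A\gamma^{k+1}\varphi'(0)\,G^{L-2}.$$

Every cycle in the dependency graph of $D\Psi_0(0)$ contains the root, so no two cycles are disjoint. The two cycles of length two cancel. The others have length $L$ and total weight $\tau\Gamma$. Expanding the determinant gives the characteristic polynomial $z^{N-L}(z^L-\tau\Gamma)$. Since $\Gamma^{1/L}\to G>1$, a large $L$ satisfies $\Gamma^{1/L}\cos(\pi/L)>1$.

*Step 4: compactness.* The value $V^*$ is bounded uniformly in $\rho\le1$, because rewards are bounded above and always stopping has bounded value. By Lemma 1, both $V^\pi$ and $q-Q^\pi$ are uniformly bounded at fixed points. Hence so is $\theta$. Lemma 5 now applies. ∎

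**Proof of Corollary 1.** Theorems 1 and 2 give $\ell(k)\le\alpha_c(k)/\alpha_1\le k$, and $\ell(1)=1$. The arithmetic–geometric mean inequality gives
$$\gamma^{j-1}S_j\ge j\gamma^{3(j-1)/2}.$$
Let $m$ be the least integer with $\gamma^m\le1/2$. If $k\le4m$, take $j=\min(k,m)$ to obtain $\ell(k)\ge k/(4\sqrt8)>k/12$. If $k\ge4m+1$, the second term of (4) is at least $(k-2)/4>k/12$.

When $k(1-\gamma)\to0$, taking $j=k$ gives $\ell(k)/k\to1$. When $x=k(1-\gamma)\to\infty$, take $m=\lceil H\log x\rceil$. Then $\gamma^m\le1/x$ and $m/k\le(1+\log x)/x$, so again $\ell(k)/k\to1$. ∎

**Proof of Theorem 3.** For the lower bound, use the ring with $j=k$. The map induced by the first-action variant is exactly the map $\Psi_0$ analyzed above, for every buffer.

For the upper bound, a fixed point satisfies $q=\hat Q_k$. Write $b_t=b(s_t,a_t)$ and $\bar g_i=\bar g(s_i,a_i)$. By (6) and the Markov property,
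$$\sum_{i=1}^{k-1}\gamma^i\,\hat{\mathbb E}\,\xi_{k-i}(s_i)=-\frac1\alpha\sum_{i=1}^{k-1}\sum_{j=k-i}^{k-1}\gamma^{i+j}\,\hat{\mathbb E}[\bar g_ib_{i+j}]=-\frac1\alpha\sum_{t=k}^{2k-2}\gamma^t\,\hat{\mathbb E}\Big[b_t\sum_{i=t-k+1}^{k-1}\bar g_i\Big].$$
The $\bar g_i$ are martingale differences with conditional variance at most $1$. By Cauchy–Schwarz, each expectation on the right is at most $\delta\sqrt{k-1}$ in absolute value. Together with (7) and the bound on $\dot V^\pi$, this gives
$$\|D\Phi\|\le\frac{\gamma^k\delta S_k}\alpha\big(H+\sqrt{k-1}\big)=\big(1+(1-\gamma)\sqrt{k-1}\big)\gamma^{k-1}S_k\frac{\alpha_1}\alpha.$$
Above the stated temperature this is less than $1$. Uniqueness and local convergence follow as in Theorem 1. ∎

## D Derivation

Hold $V$ fixed and perturb the policy by $\dot\pi$, where $\sum_a\dot\pi(a|s)=0$. Differentiating (1) gives $\dot U_0=0$ and
$$\dot U_j(s)=\sum_a\dot\pi(a|s)\big[\hat Q_j(s,a)-\alpha\log\pi(a|s)\big]+\gamma\,\mathbb E_{a\sim\pi}\,\hat p\dot U_{j-1}(s,a).$$
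Unrolling this recursion and averaging over $\mu$, we obtain
$$\dot J=\sum_s\sum_{i=0}^{k-1}\gamma^id_i(s)\sum_a\dot\pi(a|s)\big[\hat Q_{k-i}(s,a)-\alpha\log\pi(a|s)\big].$$
Since $\mu$ has full support, this vanishes for all perturbations exactly when $\sum_iw_i(s)\hat Q_{k-i}(s,a)-\alpha\log\pi(a|s)$ is constant in $a$ at every state.

With $V=V^\pi$, this says that $\pi$ is the softmax of the right side of (2). That right side depends only on $\pi$, so each stationary policy gives exactly one fixed point of $\Phi$, and conversely. Keeping only the term $i=0$ gives the first-action variant.
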